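# The Capacity of the Balanced Dirty Multiple Access Channel Saturates at Finite Interference Power above an SNR Threshold

Claude

*Autonomous unpublished manuscript*

### Abstract

A $K$-user Gaussian multiple access channel with $K$ independent Gaussian interferences is considered. Each interference is known non-causally to one transmitter, and none is known to the receiver. For equal powers $P$ and noise variance $N$, it is shown that the capacity region is exactly $\sum_k R_k\le\frac12\log(1/K+P/N)$, provided that each interference has power at least $5(K-1)P$ and that $P/N$ exceeds a constant which depends only on $K$. Under these conditions lattice strategies are optimal, their self-noise loss is unavoidable, and a finite interference is exactly as harmful as an infinite one. The formula fails for interference powers below $P\log K$. The result extends to unequal but balanced powers, with thresholds which depend on the degree of balance. For two users with unbalanced powers the behavior is the opposite: at every SNR and every finite interference power, the sum capacity strictly exceeds its strong-interference limit.

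## I. Introduction

The dirty multiple access channel (MAC) is given by

$$Y=\sum_{k=1}^K (X_k+S_k)+Z,\tag{1}$$

where user $k$ has power $P_k$ and knows the interference $S_k\sim\mathcal N(0,Q_k)$ non-causally, and $Z\sim\mathcal N(0,N)$. For a single user, Costa [2] showed that the interference costs nothing. Gel'fand and Pinsker [3] conjectured that the same holds for two users.

Philosof, Zamir, Erez and Khisti [1] refuted this conjecture by studying the limit $Q_k\to\infty$. For two users they proved the outer bound $\frac12\log(1+\min\{P_1,P_2\}/N)$ on the rate sum. They also showed that lattice strategies [4] attain it when $N\le\sqrt{P_1P_2}-\min\{P_1,P_2\}$. We call the remaining case *balanced*; it includes equal powers. There their bounds do not meet. For $K$ users of power $P$, lattice strategies achieve $\frac12\log(1/K+P/N)$, whereas the outer bound is $\frac12\log(1+P/N)$. The difference is caused by the self-noises of the $K$ quantizers.

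Less is known for finite interference powers, which is the original setting of [3]. Wang [5] determined the capacity region to within a bounded gap, and Zhu and Gastpar [6] gave improved inner bounds. When only one transmitter is informed, exact results were obtained by Somekh-Baruch et al. [7] for a common message, and by Yang et al. [8] for the sum rate and the corner points. To our knowledge, no published outer bound meets the lattice rate in the balanced case, for either finite or infinite interference.

We prove such a bound, and it holds at finite interference power. For two users of equal power, it gives

$$C=\frac12\log\Big(\frac12+\frac PN\Big)\qquad\text{whenever } Q_1,Q_2\ge5P \text{ and } P/N\ge \mathrm{SNR}_0,\tag{2}$$

where $C$ is the sum capacity and $\mathrm{SNR}_0$ is an absolute constant. This is an equality at finite $P$, $N$, $Q_1$ and $Q_2$. Thus, above the SNR threshold, the capacity stops decreasing once the interferences are 7 dB stronger than the signals. We prove the corresponding statement for $K$ users with balanced powers. We also show that for two unbalanced users the capacity never saturates. We do not evaluate the SNR threshold, and the balanced case below it remains open.

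The converse evaluates a given code on a one-parameter family of channels. The amount by which the code exceeds the lattice rate is monotone along this family. If this excess is positive, it satisfies a differential inequality which forces it to blow up, and this is impossible. The proof uses Talagrand's inequality [9], which Polyanskiy and Wu [10] applied to Gaussian outer bounds and which was used for the dirty MAC in [8]. The derivative along the family is computed in the spirit of the Föllmer representation of relative entropy [11].

Section II defines the model. Section III derives the outer bound, and Section IV recalls the lattice scheme. Section V gives the capacity results, Section VI contains two extensions, and Section VII concludes. The technical lemmas are proved in the appendices.

## II. Problem Formulation

The interferences and the noise in (1) are mutually independent and i.i.d. over time. The messages are independent and uniform. Encoder $k$ maps its message and $\mathbf S_k\in\mathbb R^n$ to an input satisfying $E|\mathbf X_k|^2\le nP_k$. All terminals may share randomness, such as dithers, which is independent of the messages, the interferences and the noise. Achievability is defined with respect to the average error probability. Logarithms are natural.

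Define

$$\sigma=\frac{N+\sum_kP_k}{\sum_k\sqrt{P_k}},\qquad t_k=\frac{\sqrt{P_k}}{\sigma},\qquad \rho=\sum_k(1-t_k),\qquad\lambda_k=\frac{1-t_k}{\rho}.\tag{3}$$

Then $\sum_k\lambda_k=1$ and

$$\frac N{\sigma^2}=\sum_kt_k(1-t_k).\tag{4}$$

The *lattice rate* is

$$R_L\triangleq\frac12\log\frac1\rho=\frac12\log\frac{N+\sum_kP_k}{KN+\sum_{k<l}(\sqrt{P_k}-\sqrt{P_l})^2}.\tag{5}$$

We say that the powers are *balanced* if all the $\lambda_k$ are positive. For $K=2$ this means $N>\sqrt{P_1P_2}-\min\{P_1,P_2\}$. For equal powers, $\lambda_k=1/K$ and $1/\rho=1/K+P/N$, so small $\rho$ corresponds to high SNR.

## III. The Outer Bound

**Theorem 1 (outer bound).** *For every $K\ge2$ and $\lambda_*\in(0,1/K]$ there exists $\rho_*>0$ with the following property. Suppose that $\rho\le\rho_*$ and that, for all $k$,*

$$\lambda_k\ge\lambda_*,\qquad Q_k\ge5\Big(\frac1{\lambda_*}-1\Big)\max_lP_l .\tag{6}$$

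*Then every achievable rate tuple satisfies $\sum_kR_k\le R_L$.*

Throughout the proof we put

$$\Gamma=\frac1{\lambda_*}-1\ge K-1,\qquad q=\frac92\,\Gamma .$$

Constants, and the meaning of "sufficiently small", depend only on $K$ and $\lambda_*$. For random vectors in $\mathbb R^n$ we write $\langle A,B\rangle=\frac1nE[A^{\mathsf T}B]$ and $\|A\|^2=\langle A,A\rangle$.

### A. Preliminaries

A *system* consists of a random variable $M$ and vectors $S_k,X_k\in\mathbb R^n$, $k=1,\dots,K$, with the following properties:

- the $S_k$ are i.i.d. $\mathcal N(0,qI)$ and independent of $M$;
- $X_k$ is a function of $(M,S_k)$;
- $\|X_k\|=1$, and $\langle X_k,X_l\rangle=0$ for $k\ne l$.

In particular, the users are independent given $M$. Below, $Z$ with any index denotes a standard Gaussian vector. Unless it is defined as a combination of others, it is independent of everything else.

Let $\mathbb G$ be the reference law under which the $X_k$ are instead i.i.d. standard Gaussian and independent of all else. Let $A$ and $B$ be tuples of linear combinations of the $S_k$, the $X_k$ and the noises. We define

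$$\mathsf D(A|B)=\frac1nE\,D\big(P_{A|B,M}\,\|\,\mathbb G_{A|B}\big),$$

and similarly $\mathsf D(A)$. These quantities obey the chain rule and the data processing inequality. We also use three standard facts.

**(F1) Convexity.** If $A$ and $B$ are independent under $\mathbb G$, and $B'$ is a linear function of $B$, then $\mathsf D(A|B')\le\mathsf D(A|B)$.

**(F2) Talagrand's inequality [9].** Suppose that under $\mathbb G$ we have $A=cB+G$, where $G$ is independent of $B$ and has covariance at most $sI$. Then, on an extension of the true probability space, $A=cB+G+e$. Here $G$ has the same Gaussian law and is independent of $(B,M)$, and the squared norms of the components of $e$ sum to at most $2s\,\mathsf D(A|B)$.

**(F3) Gaussian contraction.** Suppose that a law on $\mathbb R^n$ and the law $\mathcal N(m,sI)$ are both observed in white Gaussian noise of variance $1/\tau$. Then their divergence is multiplied by at most $s\tau/(1+s\tau)$. This is the entropy decay implied by the logarithmic Sobolev inequality [12]. For several independent observations, the precisions $\tau$ add.

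### B. A Family of Channels

For $t\in(0,1)$ define

$$T_k=tX_k+\sqrt{t(1-t)}\,Z_k,\qquad Y_k(t)=S_k+T_k,\qquad Y_k(1)=L_k\triangleq S_k+X_k,$$

$$b_k=\frac{L_k-Y_k(t)}{1-t},\qquad \tilde T_k=T_k+\sqrt\kappa\,Z_k',\qquad\delta_k(t)=\mathsf D(S_k|Y_k(t)).$$

The constant $\kappa$ is fixed in Lemma 3. Under $\mathbb G$, the vectors $S_k$, $T_k$ and $b_k$ are independent, with variances $q$, $t$ and $1/(1-t)$. A direct computation gives $\mathsf D(T_k|S_k)=\frac12\log\frac1{1-t}$. Expanding $\mathsf D(S_k,Y_k)$ in two ways, we obtain

$$\mathsf D(Y_k(t))=\frac12\log\frac1{1-t}-\delta_k(t).\tag{7}$$

Thus $\delta_k$ is the loss of user $k$ relative to ideal dirty-paper coding.

We now fix the weights $\lambda_k$ and let $\rho$ vary. Define

$$Y(\rho)=\sum_kY_k(1-\rho\lambda_k),\qquad Y^{(j)}(\rho)=Y_j(1-\rho)+\sum_{k\ne j}L_k .$$

Under $\mathbb G$, all of these have variance $V=Kq+K-\rho$. In $Y^{(j)}$, the entire self-noise is assigned to user $j$.

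**Lemma 1.** *Assume (6) and $\rho\le1/20$. Every code of length $n$ gives rise to a system of dimension $n+1$ such that the mutual information between the messages and the receiver's observations is at most $(n+1)\,\mathsf D(Y(\rho))$.*

*Proof:* Divide (1) by $\sigma$. Since $t_l^2\ge0.9$, (6) gives $Q_k/\sigma^2\ge q$. Hence each scaled interference is the sum of a Gaussian part $S_k$ of variance $q$ and an independent remainder. Let $\Omega$ consist of all the remainders and the shared randomness, and reveal $\Omega$ to the receiver.

The receiver can subtract the remainders and the conditional means of the inputs given $\Omega$. The centered inputs are independent given $\Omega$, so they are orthogonal. They still satisfy the power constraints. Append one channel use in which each user spends its unused energy, with an independent random sign.

Let $X_k$ be the resulting input divided by $\sqrt{P_k}$. Let $M$ consist of $\Omega$, the messages, the signs and any private randomness. This is a system, and by (4) its output is distributed as $Y(\rho)$. Finally, $I(M;Y(\rho)|\Omega)\le E\,D(P_{Y(\rho)|M}\|\mathbb G_{Y(\rho)})$. $\square$

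By Fano's inequality, it remains to show that in every system the *excess*

$$g(\rho)\triangleq\mathsf D(Y(\rho))-\frac12\log\frac1\rho$$

is nonpositive for $\rho\le\rho_*$.

### C. Estimates along the Family

Let $f$ be the logarithm of the density of $Y(\rho)$ given $M$, taken with respect to $\mathcal N(0,VI)$. Put $L=\sum_kL_k$. With user $k$ taken at $t=1-\rho\lambda_k$, define

$$\phi=\nabla f(Y(\rho)),\qquad \bar b=\frac{L-Y(\rho)}\rho=\sum_k\lambda_kb_k,\qquad\xi(\rho)=\bar b-\phi,$$

$$\theta(\rho)=\mathsf D(\tilde T_1,\dots,\tilde T_K\,|\,Y(\rho)).$$

**Lemma 2 (monotonicity).** *The function $g$ is locally absolutely continuous on $(0,1)$, and $g'(\rho)=\frac12\|\xi(\rho)\|^2$ almost everywhere.*

*Proof:* See Appendix I. $\square$

The next lemma shows that users with small losses $\delta_k$ look Gaussian after smoothing.

**Lemma 3 (smoothing).** *There are constants $\kappa\ge9$ and $\bar\rho>0$ with the following property. Let $J$ be a set of $K-1$ users, let $t_k\in[1-\bar\rho,1)$ for $k\in J$, and let $W\sim\mathcal N(0,\frac34qI)$ be independent of $M$ and of these users. Then both*

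$$\mathsf D\Big(W+\sum_{k\in J}Y_k(t_k),\ (b_k,\tilde T_k)_{k\in J}\Big)\qquad\text{and}\qquad\mathsf D\Big(W+\sum_{k\in J}L_k\Big)$$

*are at most $\frac3{5\Gamma}\sum_{k\in J}\delta_k(t_k)$.*

*Proof:* See Appendix II. $\square$

In the following lemma, the role of $W$ is played by a coarse description of the interference of the remaining user. This is what allows the interference to be finite.

**Lemma 4.** *For $\rho\le\bar\rho$,*

$$\sum_j\lambda_j\,\mathsf D(Y^{(j)}(\rho))\le\frac12\log\frac1\rho,\tag{8}$$

$$g(\rho)+\theta(\rho)\le\frac{(K-1)\rho}2\,\|\xi(\rho)\|^2.\tag{9}$$

*Proof:* See Appendix III. $\square$

Inequality (8) is the desired bound, but for the auxiliary channels $Y^{(j)}$. The last lemma transfers it to $Y$. When $\theta$ is small, the self-noise of one user can be exchanged for that of another, and the first-order errors cancel on averaging over $j$.

**Lemma 5 (exchange).** *Let $\rho$ be sufficiently small, let $0<\rho_0\le\rho/2$, and put $\eta=\sqrt{2(1+\kappa)\theta(\rho_0)}$. Then*

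$$\mathsf D(Y(\rho))\le\sum_j\lambda_j\,\mathsf D(Y^{(j)}(\rho))+4\rho\eta\,\big(6\eta+\|\xi(\rho_0)\|+\|\xi(\rho)\|\big).\tag{10}$$

*Proof:* See Appendix IV. $\square$

### D. Proof of Theorem 1

Suppose that $g(\rho_1)>0$ for some sufficiently small $\rho_1$. By Lemma 2, $g$ is nondecreasing, so $g_*\triangleq g(2\rho_1)>0$. Moreover, there is $\rho_0\in[\rho_1,2\rho_1]$ at which

$$\tfrac12\|\xi(\rho_0)\|^2\le g_*/\rho_1 .$$

Since $g(\rho_0)>0$, inequality (9) gives $\theta(\rho_0)\le2Kg_*$.

Combining (8) and (10), we find a constant $c$ such that, for almost every $\rho\in[4\rho_1,8\rho_1]$,

$$g(\rho)\le c\sqrt{\rho_1}\,g_*+c\rho_1\sqrt{g_*\,g'(\rho)} .$$

Take $\rho_*$ so small that $c\sqrt{\rho_*}\le\frac12$. Since $g(\rho)\ge g_*$, the first term on the right is at most $g(\rho)/2$. Hence

$$\Big(-\frac1g\Big)'=\frac{g'}{g^2}\ge\frac1{4c^2\rho_1^2\,g_*}.$$

Integrating over $[4\rho_1,8\rho_1]$ gives

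$$\frac1{g_*}\ge\frac1{g(4\rho_1)}\ge\frac1{c^2\rho_1g_*}\ge\frac4{g_*},$$

which is a contradiction. Thus $g\le0$ on $(0,\rho_*]$. No constant depends on the dimension, so the theorem follows from Lemma 1. $\square$

## IV. Lattice Based Transmission

The matching inner bound is due to [1], where it is given for two users (Theorem 4) and for $K$ users of equal power (Corollary 6). The same scheme covers the general case.

**Lemma 6.** *For any powers and any interferences, all rate tuples with $\sum_kR_k<R_L$ are achievable.*

*Proof:* Take a lattice $\Lambda$ with second moment $\sigma^2$ and normalized second moment $G(\Lambda)$. Let the dithers $\mathbf D_k$ be independent and uniform over its Voronoi cell. User $k$ sends $t_k\mathbf U_k$, where

$$\mathbf U_k=[\mathbf V_k-\mathbf S_k+\mathbf D_k]\bmod\Lambda$$

and $\mathbf V_k$ carries its message. This signal has power $P_k$. The receiver forms

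$$\Big[\mathbf Y-\sum_k\mathbf D_k\Big]\bmod\Lambda=\Big[\sum_k\mathbf V_k-\sum_k(1-t_k)\mathbf U_k+\mathbf Z\Big]\bmod\Lambda .$$

The effective noise is independent of the $\mathbf V_k$. By (4), its power is $\sigma^2\sum_k(1-t_k)^2+N=\sigma^2\rho$. Hence any one user can send at rate $R_L-\frac12\log2\pi eG(\Lambda)$ while the others set $\mathbf V_k=\mathbf 0$. Let $G(\Lambda)\to1/2\pi e$ [13] and use time sharing. $\square$

## V. The Capacity at Finite Interference Power

### A. Balanced Powers

Theorem 1 and Lemma 6 give the main result.

**Theorem 2.** *Under the conditions of Theorem 1, the capacity region of the dirty MAC (1) is the set of nonnegative rate tuples satisfying*

$$\sum_kR_k\le\frac12\log\frac{N+\sum_kP_k}{KN+\sum_{k<l}(\sqrt{P_k}-\sqrt{P_l})^2}.$$

**Corollary 1 (equal powers).** *For each $K\ge2$ there is a constant $\mathrm{SNR}_K$ with the following property. If $P_k=P$ and $Q_k\ge5(K-1)P$ for all $k$, and $P/N\ge\mathrm{SNR}_K$, then the capacity region is given by*

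$$\sum_kR_k\le\frac12\log\Big(\frac1K+\frac PN\Big).$$

The SNR threshold does not depend on the $Q_k$. Therefore the corollary also gives the capacity in the strong-interference limit of [1], above the same threshold.

Some condition on the interference power is necessary, and it must grow with $K$.

**Proposition 1.** *Let $P_k=P$ and $Q_k=Q$ for all $k$, and suppose that $R_L>0$. If $Q<(P+N/K)\log K$, then $C>R_L$.*

*Proof:* During a fraction $\tau$ of the time, each user cancels its interference directly and adds a Gaussian codeword of power $P$. The rate sum is then $\frac12\log(1+KP/N)=R_L+\frac12\log K$. During the remaining time, the users apply Lemma 6 with power $P-\tau Q/(1-\tau)$. The derivative of the overall rate at $\tau=0$ is $\frac12\log K-\frac Q{2(P+N/K)}$, which is positive. $\square$

Thus, for $P/N\ge\mathrm{SNR}_K$, the interference power at which the capacity saturates lies between $P\log K$ and $5(K-1)P$.

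### B. Unbalanced Powers

Let $K=2$ and $P_1<P_2$. The powers are unbalanced exactly when $P_2\ge P^\circ\triangleq(P_1+N)^2/P_1$. In this case the strong-interference sum capacity is $C_1=\frac12\log(1+P_1/N)$, by [1, Theorem 3]. It is never reached at finite interference power.

**Theorem 3.** *Let $K=2$ and $P_2\ge P^\circ$. For all $N>0$ and all finite $Q_1,Q_2>0$, we have $C>C_1$ and*

$$\min\Big\{1,\ \frac{P_2-P^\circ}{e^2(1+P_1/N)(Q_1+N)}\Big\}\le C-C_1\le\frac{P_2}{2Q_1}.$$

*Proof:* For the upper bound, write the output as the sum of $B=S_1+S_2+X_2$ and $X_1+Z$. Condition on the messages and on all the coding randomness. The divergence of $B$ from $\mathcal N(0,(Q_1+Q_2)I)$ is at most $nP_2/2Q_1$, as is seen by conditioning on $S_2$. Given $B$, the divergence of $X_1+Z$ from $\mathcal N(0,(P_1+N)I)$ is at most $nC_1$. The bound follows from the chain rule, data processing and Fano's inequality.

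For the lower bound, let $r(p)$ be the rate (5) with powers $(P_1,p)$. By the Cauchy–Schwarz inequality, $r$ attains its maximum $C_1$ at $p=P^\circ$. Hence $r'(P^\circ)=0$.

During a fraction $\tau$ of the time, let user 1 be silent. Let user 2 apply dirty-paper coding [2] with power $p'=e^{2C_1+2}(Q_1+N)$, treating $S_1$ as noise. Its rate is at least $C_1+1$. During the remaining time, apply Lemma 6 with user 2 at power $\min\{P^\circ,P_2-\tau p'\}$.

If $\tau p'\le P_2-P^\circ$, the overall rate is at least $C_1+\tau$, which gives the stated bound. If $P_2=P^\circ$, it is at least $C_1+\tau-O(\tau^2)$, which exceeds $C_1$ for small $\tau$. $\square$

For $P_2>P^\circ$, the excess over $C_1$ is therefore of exact order $1/Q_1$. The spare power of user 2 is spent on rare bursts which overcome $S_1$. In the regime of Theorem 2, no user has power to spare.

## VI. Extensions

### A. Correlated Interferences

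The proof of Lemma 1 uses only the fact that each interference contains an independent Gaussian part satisfying (6). The remainders may have any joint distribution. Since Lemma 6 holds for all interferences, Theorem 2 extends to this setting.

For example, take two users of power $P$ with $P/N\ge\mathrm{SNR}_2$. Let the interferences be jointly Gaussian, with variance $Q$ and correlation coefficient $r$. Then the sum capacity is $\frac12\log(\frac12+\frac PN)$ whenever $(1-|r|)Q\ge5P$. This is a finite-power counterpart of [1, Lemma 8].

### B. A Total Power Constraint

Corollary 1 remains true if the individual constraints are replaced by $\sum_kE|\mathbf X_k|^2\le nKP$. Indeed, once the remainders are revealed, the channel is symmetric in the users. Assigning their roles by a shared uniform cyclic shift then gives each of them average power at most $P$, without changing the rate sum. Thus, under the conditions of the corollary, an equal split of the power is optimal.

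## VII. Summary

We determined the capacity region of the Gaussian dirty MAC for balanced powers, when the SNR and the interference powers exceed finite thresholds. In this regime, the lattice strategies of [1] are exactly optimal, and the capacity does not depend on the interference powers. For two unbalanced users, the capacity stays strictly above its strong-interference limit.

The constant $\rho_*$ obtained from our proof is small, and we have not tried to optimize it. The capacity at low SNR, where time sharing improves on (5), remains open. So does the exact interference power at which saturation begins.

## Appendix I: Proof of Lemma 2

Put $\bar X=\sum_k\lambda_kX_k$ and $\nu=\rho-\rho^2\sum_k\lambda_k^2$. We may write

$$Y=Y(\rho)=L-\rho\bar X+\sqrt\nu\,Z,\qquad\bar b=\bar X-\frac{\sqrt\nu}\rho Z .$$

Then $\|\bar b\|^2=1/\rho$, and the derivative of $Y$ with respect to $\rho$ is $\dot Y=-\bar b-Z/(2\sqrt\nu)$.

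Let $\psi=\phi-Y/V$ be the score of $Y$ given $M$. It satisfies $E[Z|Y,M]=-\sqrt\nu\,\psi$ and $\langle\psi,Y\rangle=-1$. The gradient formula for linear Gaussian channels [14] gives

$$\frac d{d\rho}\,\frac1nh(Y|M)=-\langle\psi,\dot Y\rangle .$$

Now $\mathsf D(Y)=-\frac1nh(Y|M)+\frac12\log2\pi V+\|Y\|^2/2V$, and $V'=-1$. Therefore

$$\frac d{d\rho}\mathsf D(Y)=\langle\phi,\dot Y\rangle+\frac{\|Y\|^2/V-1}{2V}.$$

Furthermore,

$$\langle\phi,\dot Y\rangle=-\langle\phi,\bar b\rangle+\frac12\langle\phi,\psi\rangle=-\langle\phi,\bar b\rangle+\frac12\|\phi\|^2-\frac{\|Y\|^2/V-1}{2V}.$$

Hence $\frac d{d\rho}\mathsf D(Y)=\frac12\|\xi\|^2-\frac1{2\rho}$, which is the claim. $\square$

## Appendix II: Proof of Lemma 3

Put $z=\frac34q$ and $a=q/(q+1)\ge\frac9{11}$. Then

$$az-(K-1)\ge\Big(\frac{243}{88}-1\Big)\Gamma>\frac53\,\Gamma .\tag{11}$$

All sums below are over $k\in J$. For $z_0<z$ and $\kappa_0>0$, consider

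$$O'=\Big(\sum_kY_k+\sqrt{z_0}\,Z_0,\ \big(T_k+\sqrt{\kappa_0}\,Z_k''\big)_{k\in J}\Big).$$

Index its $K$ components by $\{0\}\cup J$, and let $\mathbf i_0$ and $\mathbf i_k$ be the corresponding unit vectors in $\mathbb R^K$. We first bound $\mathsf D(O')$, and then reduce the lemma to this bound.

**a) Bounding $\mathsf D(O')$.** Let $a_k=q/(q+t_k)$. By (F2),

$$S_k=a_kY_k+G_k+e_k,\qquad\|e_k\|^2\le2a_kt_k\delta_k,$$

where $G_k\sim\mathcal N(0,a_kt_kI)$ is independent of $(Y_k,M)$. Let $(S_k',G_k',e_k')$ be a conditionally independent copy of $(S_k,G_k,e_k)$ given $(Y_k,M)$. We carry out this construction independently for the different users, given $M$.

Define

$$u_k=\frac{\mathbf i_0+(1-a_k)\mathbf i_k}{a_k},\qquad\Sigma=\mathrm{diag}(z_0,\kappa_0,\dots,\kappa_0)-\sum_ka_kt_k\,u_ku_k^{\mathsf T},$$

and suppose that $\Sigma\succ0$. The $G_k'$ are independent of $M$ and of all the pairs $(Y_l,T_l)$. We may therefore realize the noise added in $O'$ as $\sum_ku_kG_k'+\mathcal N_\Sigma$, where $\mathcal N_\Sigma\sim\mathcal N(0,\Sigma\otimes I)$ is independent of everything else. Since $T_k=(1-a_k)Y_k-G_k-e_k$,

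$$O'=\sum_k\big(u_kS_k'-\mathbf i_kG_k\big)+\mathcal N_\Sigma-\sum_k\big(u_ke_k'+\mathbf i_ke_k\big).\tag{12}$$

The vectors $S_k'$ and $G_k$ are mutually independent Gaussians, independent of $M$. Hence, without its last sum, (12) has exactly the law $\mathbb G_{O'}$.

The terms of the last sum are orthogonal for different $k$. This holds because the users are independent given $M$, because $E[e_k|M]=E[e_k'|M]=-a_kt_kE[X_k|M]$, and because $\langle X_k,X_l\rangle=0$.

Write $|v|_\Sigma^2=v^{\mathsf T}\Sigma^{-1}v$. Convexity of divergence and the formula for the divergence between two shifted Gaussians now give

$$\mathsf D(O')\le\sum_ka_kt_k\big(|u_k|_\Sigma+|\mathbf i_k|_\Sigma\big)^2\,\delta_k .\tag{13}$$

Set all $t_k=1$, and let $z_0\uparrow z$ and $\kappa_0\to\infty$. Then $\Sigma$ is eventually positive definite, and $\Sigma^{-1}$ tends to $\mathbf i_0\mathbf i_0^{\mathsf T}/(z-(K-1)/a)$. The coefficient of $\delta_k$ in (13) therefore tends to $1/(az-K+1)$, which is less than $3/(5\Gamma)$ by (11).

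Fix $z_0<z$ and $\kappa_0$ for which this coefficient is less than $3/(5\Gamma)$. By continuity, the same holds for all $t_k$ sufficiently close to $1$.

**b) Degradedness.** Take $\kappa=\max\{9,2\kappa_0\}$. The variable $O'$ and the two variables in the lemma are linear observations, in independent Gaussian noise, of the $K$-tuple $\vartheta=(\sum_kS_k,(X_k)_{k\in J})$.

An observation $H\vartheta+\mathcal N(0,\Sigma_H\otimes I)$ has precision matrix $H^{\mathsf T}\Sigma_H^{-1}H$. If one precision matrix dominates another, then the second observation can be generated from the first by a linear map and independent Gaussian noise.

Replace $b_k$ by $\sqrt{1-t_k}\,b_k=\sqrt{1-t_k}\,X_k-\sqrt{t_k}\,Z_k$. The precision matrices are then continuous up to $t_k=1$. Let

$$\Pi(z,\kappa)=\frac1z\mathbf 1\mathbf 1^{\mathsf T}+\frac1\kappa\,\mathrm{diag}(0,1,\dots,1).$$

At $t_k=1$, the first variable in the lemma has precision $\Pi(z,\kappa)$, the second has precision $\frac1z\mathbf 1\mathbf 1^{\mathsf T}\preceq\Pi(z,\kappa)$, and $O'$ has precision $\Pi(z_0,\kappa_0)$. The difference $\Pi(z_0,\kappa_0)-\Pi(z,\kappa)$ is positive definite. Hence $O'$ dominates both variables for all $t_k$ sufficiently close to $1$. The lemma follows from (13) by data processing. $\square$

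## Appendix III: Proof of Lemma 4

For each $j$ define

$$W_j=\tfrac34\Big(S_j+\sqrt{q/3}\;Z_j'''\Big).$$

This is the conditional mean of $S_j$ given a noisy observation. It has variance $\frac34q$ and is independent of $M$, of the other users, and of $S_j-W_j$.

Under $\mathbb G$, the conditional variance of $S_j$ given $Y_j$ is $s\le q/(q+1)$. Given $Y_j$, the pair $(W_j,\tilde T_j)$ is an observation of $S_j$ with total precision $\tau=3/q+1/\kappa$. Since $s\tau\le\frac6{11}+\frac19<\frac23$, (F3) gives $\mathsf D(W_j,\tilde T_j|Y_j)\le\frac25\delta_j$. Using $\mathsf D(W_j)=0$ and (7), we obtain

$$\mathsf D(Y_j-W_j,\tilde T_j|W_j)=\mathsf D(Y_j)+\mathsf D(W_j,\tilde T_j|Y_j)\le\frac12\log\frac1{1-t_j}-\frac35\,\delta_j .\tag{14}$$

Under $\mathbb G$, the pair $(Y_j-W_j,\tilde T_j)$ is independent of $W_j$ and of the other users. Under the true law, the other users are independent of user $j$ given $M$. Let $O$ be any linear function of $W_j$ and of the variables of the other users. By (F1), the bound (14) also holds for $\mathsf D(Y_j-W_j,\tilde T_j|O)$.

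Since $1-\lambda_k\le\Gamma\lambda_k$, any nonnegative numbers $\delta_k$ satisfy

$$\sum_j\lambda_j\Big(\frac3{5\Gamma}\sum_{k\ne j}\delta_k-\frac35\,\delta_j\Big)\le0 .\tag{15}$$

**a) Proof of (8).** Take $O=W_j+\sum_{k\ne j}L_k$, so that $Y^{(j)}=O+(Y_j-W_j)$. Evaluate all the $\delta_k$ at $t=1-\rho$. By the chain rule, (14) and Lemma 3,

$$\mathsf D(Y^{(j)})\le\mathsf D(O)+\mathsf D(Y_j-W_j|O)\le\frac12\log\frac1\rho-\frac35\,\delta_j+\frac3{5\Gamma}\sum_{k\ne j}\delta_k .$$

Multiply by $\lambda_j$, sum over $j$, and use (15).

**b) Proof of (9).** Now let $t_k=1-\rho\lambda_k$ and $Y=Y(\rho)$, and take

$$O=\Big(W_j+\sum_{k\ne j}Y_k,\ (b_k,\tilde T_k)_{k\ne j}\Big).$$

The same argument gives

$$\mathsf D(Y,\tilde T_j,O)\le\frac12\log\frac1{\rho\lambda_j}-\frac35\,\delta_j+\frac3{5\Gamma}\sum_{k\ne j}\delta_k .\tag{16}$$

Let $\beta_j=\sum_{k\ne j}\lambda_kb_k/(1-\lambda_j)$ and $\tilde T=(\tilde T_1,\dots,\tilde T_K)$. By data processing and the chain rule,

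$$\mathsf D(Y,\tilde T_j,O)\ge\mathsf D(Y)+\theta(\rho)+\mathsf D(\beta_j|Y,\tilde T).\tag{17}$$

Under $\mathbb G$, the vector $\beta_j$ is independent of $(Y,\tilde T)$ and has variance $v_j=1/((1-\lambda_j)\rho)$. The second moments of the $b_k$ are the same under both laws. Hence $\|\beta_j\|^2=v_j$ and $\|\beta_j-\bar b\|^2=\lambda_jv_j$.

The divergence of the conditional law of $\beta_j$ from $\mathcal N(\phi,\lambda_jv_jI)$ is nonnegative. Therefore

$$\mathsf D(\beta_j|Y,\tilde T)\ge\frac12\log\frac1{\lambda_j}+\frac12-\frac{\|\beta_j-\phi\|^2}{2\lambda_jv_j}=\frac12\log\frac1{\lambda_j}-\frac{2\langle\beta_j-\bar b,\xi\rangle+\|\xi\|^2}{2\lambda_jv_j}.\tag{18}$$

Combine (16)–(18), multiply by $\lambda_j$, and sum over $j$. The terms containing the $\delta_k$ are handled by (15). The inner products cancel, since $\sum_j(1-\lambda_j)(\beta_j-\bar b)=0$. Finally, $\sum_j1/v_j=(K-1)\rho$, and (9) follows. $\square$

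## Appendix IV: Proof of Lemma 5

We mark the quantities at level $\rho_0$ by the index $0$. Thus $Y_0=Y(\rho_0)$, $t_k^0=1-\rho_0\lambda_k$ and $V_0=Kq+K-\rho_0$. The $\tilde T_k$ are also taken at this level. By (F2),

$$\tilde T_k=\frac{t_k^0}{V_0}Y_0+G_k+e_k,\qquad\sum_k\|e_k\|^2\le\eta^2,\tag{19}$$

where $(G_1,\dots,G_K)$ is Gaussian and independent of $(Y_0,M)$.

**a) A common coupling.** For a probability vector $\mu$, let $Y[\mu]=\sum_kY_k(1-\rho\mu_k)$. The choice $\mu=\lambda$ gives $Y(\rho)$, and the unit vector $\mu=\mathbf i_j$ gives $Y^{(j)}(\rho)$. Put

$$c_k[\mu]=\frac{\rho\mu_k-\rho_0\lambda_k}{t_k^0}.$$

For small $\rho$ we have $\sum_k|c_k[\mu]|\le2\rho$.

The vector $Y_0-\sum_kc_k[\mu]\tilde T_k$ equals $\sum_k(S_k+(1-\rho\mu_k)X_k)$ plus independent Gaussian noise. The variance of this noise is at most $\rho_0/(1-\rho)+4\kappa\rho^2$. For small $\rho$, this is below $\rho-\rho^2$, and hence below the noise variance of $Y[\mu]$. By adding a further independent Gaussian vector $N[\mu]$, we therefore obtain $Y[\mu]$, with the correct joint law with the system.

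By (19),

$$Y[\mu]=\frac V{V_0}Y_0+G[\mu]-e[\mu],$$

where

$$G[\mu]=N[\mu]-\sum_kc_k[\mu]G_k,\qquad e[\mu]=\sum_kc_k[\mu]e_k .$$

The vector $G[\mu]$ is Gaussian and independent of $(Y_0,M)$. Since $Y[\mu]$ has variance $V$ under $\mathbb G$, the variance of $G[\mu]$ is $V-V^2/V_0$, whatever $\mu$ is. So the law of $(M,Y_0,G[\mu])$ does not depend on $\mu$.

Take one copy of this construction for each of $\mu=\lambda,\mathbf i_1,\dots,\mathbf i_K$. Glue the copies so that they share the triple $(M,Y_0,G)$, by making them conditionally independent given it. Then

$$\Delta_j\triangleq Y^{(j)}-Y=e[\lambda]-e[\mathbf i_j],\qquad\|\Delta_j\|\le4\rho\eta .$$

**b) Comparing the divergences.** Given $M$, the law of $Y=Y(\rho)$ is a mixture of Gaussians of variance at least $\rho/2$. Hence $\nabla^2f\succeq-(2/\rho)I$. Also $\mathsf D(Y^{(j)})\ge\frac1nEf(Y^{(j)})$, by the nonnegativity of divergence, while $\mathsf D(Y)=\frac1nEf(Y)$. With $\Delta=\sum_j\lambda_j\Delta_j$, a second-order expansion of $f$ gives

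$$\sum_j\lambda_j\mathsf D(Y^{(j)})\ge\mathsf D(Y)+\langle\phi,\Delta\rangle-16\rho\eta^2 .\tag{20}$$

In the copy $\mu=\lambda$ we have $\phi=(L-Y)/\rho-\xi$ and $L=Y_0+\rho_0(\phi_0+\xi_0)$. Therefore

$$\phi=H-\frac G\rho+R,$$

where

$$H=\frac{(1-V/V_0)Y_0+\rho_0\phi_0}\rho,\qquad R=\frac{e[\lambda]}\rho+\frac{\rho_0}\rho\,\xi_0-\xi .$$

We treat the three terms in turn.

*The term $H$.* This is a function of $(Y_0,M)$. Hence $\langle H,e[\mu]\rangle=\sum_kc_k[\mu]\langle H,e_k\rangle$ is affine in $\mu$. Since $\lambda=\sum_j\lambda_j\mathbf i_j$, we get $\langle H,\Delta\rangle=0$.

*The term $G$.* Define the quadratic form $\mathcal B(x)=\sum_{k,l}x_kx_l\langle G_k,e_l\rangle$. Then $\langle G,e[\mu]\rangle=-\mathcal B(c[\mu])$. With $d_j=c[\mathbf i_j]-c[\lambda]$, it follows that

$$\langle G,\Delta\rangle=\sum_j\lambda_j\mathcal B(c[\mathbf i_j])-\mathcal B(c[\lambda])=\sum_j\lambda_j\mathcal B(d_j).$$

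We have $\sum_kd_{jk}t_k^0=0$, so (19) gives $\sum_kd_{jk}\tilde T_k=\sum_kd_{jk}(G_k+e_k)$. The $X_k$ are orthonormal, so the left side has the same second moment as under $\mathbb G$, namely $\|\sum_kd_{jk}G_k\|^2$. Expanding the right side, we find

$$2\mathcal B(d_j)=-\Big\|\sum_kd_{jk}e_k\Big\|^2\le0 .$$

Thus $\langle-G/\rho,\Delta\rangle\ge0$.

*The term $R$.* By the Cauchy–Schwarz inequality,

$$|\langle R,\Delta\rangle|\le4\rho\eta\,\big(2\eta+\|\xi_0\|+\|\xi\|\big).$$

Substituting these three estimates in (20) proves (10). $\square$

## References

[1] T. Philosof, R. Zamir, U. Erez, and A. Khisti, "Lattice strategies for the dirty multiple access channel," arXiv:0904.1892, 2009.

[2] M. Costa, "Writing on dirty paper," *IEEE Trans. Information Theory*, vol. 29, pp. 439–441, 1983.

[3] S. I. Gel'fand and M. S. Pinsker, "On Gaussian channels with random parameters," in *Abstracts of the Sixth Int. Symp. Information Theory*, Tashkent, 1984, pp. 247–250.

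[4] U. Erez, S. Shamai, and R. Zamir, "Capacity and lattice strategies for canceling known interference," *IEEE Trans. Information Theory*, vol. 51, pp. 3820–3833, 2005.

[5] I-H. Wang, "Distributed interference cancellation in multiple access channels," arXiv:1011.3588, 2010.

[6] J. Zhu and M. Gastpar, "Gaussian multiple access via compute-and-forward," arXiv:1407.8463, 2014.

[7] A. Somekh-Baruch, S. Shamai, and S. Verdú, "Cooperative multiple-access encoding with states available at one transmitter," *IEEE Trans. Information Theory*, vol. 54, pp. 4448–4469, 2008.

[8] W. Yang, Y. Liang, S. Shamai, and H. V. Poor, "State-dependent Gaussian multiple access channels: New outer bounds and capacity results," arXiv:1705.01640, 2017.

[9] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, pp. 587–600, 1996.

[10] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Information Theory*, vol. 62, pp. 3992–4002, 2016.

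[11] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, pp. 885–899, 2013.

[12] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, pp. 1061–1083, 1975.

[13] R. Zamir and M. Feder, "On lattice quantization noise," *IEEE Trans. Information Theory*, vol. 42, pp. 1152–1159, 1996.

[14] D. P. Palomar and S. Verdú, "Gradient of mutual information in linear vector Gaussian channels," *IEEE Trans. Information Theory*, vol. 52, pp. 141–154, 2006.
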